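# How many observations does a two-sample rank test need? An answer for every alternative, up to a logarithmic factor

Claude

*Autonomous unpublished manuscript*

## Summary

We consider testing the equality of two continuous distributions from samples of comparable sizes, and ask how many observations the best rank test needs against a given alternative. The test may be randomised and tailored to that alternative. We answer the question, up to one logarithmic factor, for every alternative and every level $\alpha\le 0.1$. No smoothness is assumed.

The answer is an explicit functional of the contrast comparison curve. It is the smallest expected sample size at which there are $\log(1/\alpha)$ disjoint quantile ranges, each carrying a rank statistic of degree at most two with unit signal strength. The logarithmic factor cannot be removed from our bounds. The same bounds hold for arbitrary tests that must have power against all pairs of distributions with the given curve. As an application, we find the exact exponent of the worst-case cost of ranking for Hölder contrast functions of order $s\le1$. The cost is polynomial for every $s<1$, and its exponent changes form at $s=1/4$ and $s=5/12$.

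## Content

1. Introduction
2. Preliminaries: notation, contrast function and ordered labels
3. Sample size of the best rank test
   - 3.1. Informative windows
   - 3.2. Main result
   - 3.3. Tests not based on ranks
   - 3.4. The logarithmic factor
4. The cost of ranking
   - 4.1. A bound in terms of the Kolmogorov distance
   - 4.2. Hölder alternatives
5. Discussion

Appendix A: Two moments control the whole law of the labels
Appendix B: Proofs
References

## 1. Introduction

Rank methods compare two samples without knowledge of the measurement scale. Ćmiel & Ledwina (2026) build such a comparison around the contrast comparison curve (CCC), its estimate on a dyadic grid (the B-plot), and a max-type test; see also Ledwina & Zagdański (2024) and Ledwina (2026). They use the curve to classify alternatives, and they argue that tests should be judged by efficiency rather than by ever longer simulation studies.

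Such a judgement needs a benchmark. The law of the ranks depends on the two distributions only through the CCC. A natural benchmark is therefore the smallest sample size at which some rank test detects a given curve. The purpose of this paper is to evaluate it.

Hoeffding (1951) expressed the likelihood ratio of the ranks as an integral over all order statistics. This identifies the most powerful rank test, but does not show how powerful it is. The classical theory describes situations in which ranking costs nothing asymptotically. These include contiguous alternatives with a fixed score function (Hájek, 1962), fixed alternatives with exponentially small levels (Hájek, 1974), and some intermediate cases (Ducharme & Ledwina, 2003). Inglot et al. (2019) calculate intermediate efficiencies of particular rank tests.

Another line of work gives worst-case sample sizes over classes of alternatives; see Ingster (1987) and Arias-Castro et al. (2018). The closest paper to ours is Diakonikolas et al. (2015). They find the minimax sample size when the distance between distributions is measured on a bounded number of intervals. Their analysis uses a runs statistic and a Ramsey reduction to ranks, and produces an exponent $4/5$ that also appears below. Valiant & Valiant (2017) obtain instance-wise results for a different problem, in which the instance is a discrete null distribution. We know of no earlier result that determines the sample size of rank tests for an arbitrary single alternative.

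We show that this sample size is governed by the means and pair correlations of the ordered sample labels, read from the ends of quantile ranges. If these moments are small in every subrange, then the labels in a sample smaller by a constant factor are nearly independent fair signs. If they are large in some range, a scan of linear and quadratic rank statistics detects the alternative in a sample larger by a logarithmic factor.

The article is organised as follows. Section 2 fixes notation. Section 3 states the main result, extends it to tests that use more than ranks, and shows that both ends of our bounds are attained. Section 4 evaluates the cost of ranking. Appendix A contains the moment inequality on which the main result rests, and Appendix B contains the remaining proofs.

## 2. Preliminaries: notation, contrast function and ordered labels

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from continuous cdf's $F$ and $G$, and let $N=m+n$. Put $H=(F+G)/2$ and
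$$
\Delta(p)=F(H^{-1}(p))-G(H^{-1}(p)),\qquad \mathrm{CCC}(p)=\frac{\Delta(p)}{\sqrt{p(1-p)}},\qquad p\in(0,1).
$$
We use this balanced version of the curve whatever the sample sizes. The function $\Delta$ is Lipschitz, and we call $a=\Delta'/2$ the *contrast function*; cf. Behnen & Neuhaus (1983). It satisfies $|a|\le1$ and $\int_0^1a=0$, and every such function can occur. The variables $H(X_i)$ and $H(Y_i)$ have densities $1+a$ and $1-a$ on $(0,1)$. Applying $H$ almost surely preserves the ranks.

Order the pooled sample, and label each $X$ by $+1$ and each $Y$ by $-1$. A *rank test* is a function of this label vector with values in $[0,1]$. Let $\chi^2_{m,n}$ be the chi-square divergence of the law of the label vector from its law under $F=G$. By the Cauchy–Schwarz inequality, the power $\beta$ of any level $\alpha$ rank test satisfies
$$
\beta^2\le\alpha\,(1+\chi^2_{m,n}). \tag{1}
$$
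Our object is
$$
k_\alpha=\min\{k:\ \text{for } m=n=k \text{ some level } \alpha \text{ rank test has power at least } 1/2 \text{ against } (F,G)\}.
$$

It is convenient to describe the answer through the *Poisson model with intensity* $\nu>0$. Take a Poisson process of intensity $\nu$ on $(0,1]$. Independently, give a point at $u$ the label $\pm1$ with probability $(1\pm a(u))/2$. This is the two-sample model with independent Poisson$(\nu/2)$ sample sizes.

Throughout, $\gamma_j$ is the Gamma$(j,1)$ density. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in results where $\alpha$ or a smoothness index is declared fixed.

## 3. Sample size of the best rank test

### 3.1. Informative windows

A *window* is an interval $J=(u,v]\subset(0,1]$, that is, a range of quantiles of $H$. In the Poisson model, let $\xi_1,\xi_2,\dots$ be the labels of the points in $J$, read from left to right and followed by zeros. For a finite set $S$ of indices, put $\xi_S=\prod_{j\in S}\xi_j$ and $\mu_S=E\xi_S$. In particular, for $j<l$,
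$$
\mu_{\{j\}}=\nu\int_u^v a(x)\,\gamma_j(\nu(x-u))\,dx,
$$
$$
\mu_{\{j,l\}}=\nu^2\iint_{u<x<y\le v}a(x)a(y)\,\gamma_j(\nu(x-u))\,\gamma_{l-j}(\nu(y-x))\,dx\,dy .
$$
Define
$$
Q_\nu^+(J)=\sum_j\mu_{\{j\}}^2+\sum_{j<l}\mu_{\{j,l\}}^2 . \tag{2}
$$
Define $Q_\nu^-(J)$ in the same way, reading from right to left, and set $Q_\nu=\max(Q^+_\nu,Q^-_\nu)$.

To interpret (2), consider a statistic $\sum_{1\le|S|\le2}c_S\xi_S$ with $\sum c_S^2=1$. Under $F=G$ it has mean zero and variance at most one. Its largest possible mean under the alternative is $\sqrt{Q^+_\nu(J)}$. The first sum in (2) corresponds to linear rank statistics, such as the bars of a B-plot. The terms with $l=j+1$ correspond to the runs statistic of Wald & Wolfowitz (1940).

Call $J$ *informative* if $Q_\nu(J)\ge1$, and put
$$
R(\nu)=\text{the largest number of disjoint informative windows},\qquad
\nu_\alpha=\inf\{\nu:R(\nu)\ge\log(1/\alpha)\}. \tag{3}
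$$
By Lemma A1, $R$ is nondecreasing and $R(\nu)\le\nu$.

### 3.2. Main result

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all continuous $F,G$, all $m,n\ge1$ and all $\nu>0$.*

*(i) If $N\le\nu/C$, then*
$$
\log(1+\chi^2_{m,n})\le C\,\frac{N}{\nu}\,\bigl(R(\nu)+1\bigr).
$$

*(ii) If $R(\nu)\ge1$ and $k=\min(m,n)\ge C\nu\log\bigl(e\nu/R(\nu)\bigr)$, then there is a rank test whose size and whose probability of a type II error at $(F,G)$ are both at most*
$$
\exp\Bigl\{-\frac{k\,R(\nu)}{C\nu}\Bigr\}.
$$

**Corollary 1.** *For all continuous $F\ne G$ and all $0<\alpha\le0.1$,*
$$
c\,\nu_\alpha\ \le\ k_\alpha\ \le\ C\,\nu_\alpha\log\frac{e\,\nu_\alpha}{\log(1/\alpha)} . \tag{4}
$$
*The upper bound remains valid if power $1-\alpha$ is required.*

The constants do not depend on the alternative or on the level. Thus (4) covers fixed, intermediate and exponentially small levels at once. If $\lambda_*\le m/N\le1-\lambda_*$, Theorem 1 gives the same bounds for the total sample size, with constants depending on $\lambda_*$.

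The test in (ii) splits the data at random into subsamples. It adds truncated statistics of degree at most two over subsamples and windows. The ranks do not show exactly where a window begins and ends, so the sum is maximised over all possible positions. Scanning local rank statistics is a familiar device; see, for example, Dümbgen (2002). Here it is the only source of the logarithm.

### 3.3. Tests not based on ranks

If only the curve is specified, the values of the observations do not help. The following reduction adapts the Ramsey argument of Diakonikolas et al. (2015).

**Proposition 1.** *Fix $m,n$ and a contrast function $a$. Let $\varphi$ be any test with size at most $\alpha$ under every continuous $F=G$. The infimum of its power over all pairs with contrast function $a$ is at most the power of the best level $\alpha$ rank test against $a$.*

Hence $k_\alpha$ is also the smallest common sample size at which any test can guarantee power $1/2$ against all pairs with the given CCC.

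### 3.4. The logarithmic factor

Both ends of (4) are attained.

**Proposition 2.** *Fix $0<\alpha\le0.1$ and let $\eta\to0$.*

*(i) If $a=\eta$ on $(0,\frac12]$ and $a=-\eta$ on $(\frac12,1]$, then $k_\alpha\asymp\nu_\alpha\asymp\eta^{-2}$.*

*(ii) If $a=1$ on $(\frac12-\eta,\frac12]$, $a=-1$ on $(\frac12,\frac12+\eta]$ and $a=0$ elsewhere, then $\nu_\alpha\asymp\eta^{-1}$ and $k_\alpha\asymp\eta^{-1}\log(1/\eta)$.*

In (ii) the location of the difference is known exactly on the quantile scale. A rank test must nevertheless search for it.

## 4. The cost of ranking

Suppose that $H$ is known as well as $a$, and that $m=n$. By Chebyshev's inequality, the permutation test based on $\sum a(H(X_i))-\sum a(H(Y_i))$ then needs $O(\|a\|_2^{-2})$ observations at a fixed level. We now compare $k_\alpha$ with this figure.

### 4.1. A bound in terms of the Kolmogorov distance

**Proposition 3.** *For all continuous $F\neq G$ and $0<\alpha\le0.1$, we have $k_\alpha\ge c\,\|F-G\|_\infty^{-4/5}$.*

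A rapidly alternating $a=\pm1$ has $\|a\|_2=1$ and arbitrarily small $\|F-G\|_\infty$. So the cost of ranking is unbounded. The exponent $4/5$ is attained by the alternatives used in the proof of Theorem 2 for $s\le1/4$.

### 4.2. Hölder alternatives

For $0<s\le1$, let $\mathcal A(s,\varepsilon)$ be the set of contrast functions with $|a(x)-a(y)|\le|x-y|^s$ and $\|a\|_2\ge\varepsilon$. In the next theorem a separate test may be chosen for each $a$, so there is no cost of adapting to an unknown curve.

**Theorem 2.** *Fix $0<\alpha\le0.1$ and $0<s\le1$. As $\varepsilon\to0$,*
$$
\sup_{a\in\mathcal A(s,\varepsilon)}k_\alpha=\varepsilon^{-\kappa(s)+o(1)},\qquad
\kappa(s)=\begin{cases}\dfrac{4s+4}{5s},&0<s\le\frac14,\\[2mm]
\dfrac{4s+1}{2s},&\frac14\le s\le\frac5{12},\\[2mm]
\dfrac{8s+6}{7s},&\frac5{12}\le s\le1 .\end{cases}
$$

We have $\kappa(1)=2$ and $\kappa(s)>2$ for $s<1$. Thus Lipschitz smoothness is the threshold, on the Hölder scale, at which the polynomial cost of ranking disappears.

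The middle expression is the minimax exponent for tests that use the observed values and know only that the densities are Hölder (Ingster, 1987; Arias-Castro et al., 2018). For $1/4\le s\le5/12$, ranking therefore cancels the entire gain in the exponent that comes from knowing the alternative. For $s<1/4$, no rank test attains the minimax rate, even if it is designed for the true alternative.

## 5. Discussion

Corollary 1 attaches to every CCC a sample size against which any rank procedure can be measured. It also identifies a sufficient set of tools: linear statistics, quadratic statistics and a scan over windows. No other use of the ranks reduces the sample size by more than a logarithmic factor.

The quadratic term in (2) is needed. For the alternatives used for $s\le1/4$, we have $k_\alpha=\|F-G\|_\infty^{-4/5+o(1)}$. By the proof of Proposition 3, the linear term stays below one in every window until $\nu=\|F-G\|_\infty^{-1+o(1)}$. These alternatives are detectable by ranks even though the curve $\Delta$ is far smaller than the sampling error of its estimate.

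The results have limits. The test of Theorem 1 depends on the alternative and we have not optimised its constants, so it serves as a benchmark and is not proposed for routine use. The two parts of the theorem match only for comparable sample sizes. Finally, Proposition 2 shows that $\nu_\alpha$ alone cannot determine $k_\alpha$ up to constants. Whether a refinement of (3) can do so remains open.

## Appendix A: Two moments control the whole law of the labels

We often work on the *unit scale*. We stretch the axis by $\nu$, move the window to $(0,T]$ with $T=\nu|J|$, and set $a=0$ outside it. Under $E_x$, let $\tau_0=x,\tau_1,\tau_2,\dots$ be a random walk with standard exponential steps. Put
$$
\mu_S(x)=E_x\prod_{j\in S}a(\tau_j),\qquad A(y)=\int_0^ya .
$$
The $\mu_S(x)$ are the moments of the subwindow $(x,T]$, and $\mu_S=\mu_S(0)$. Integration by parts gives $\mu_{\{1,2\}}(x)=\frac12\int_0^\infty[A(x+t)-A(x)]^2e^{-t}dt$. By the Markov property,
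$$
\rho_j(x):=\mu_{\{j,j+1\}}(x)=\tfrac12E_x[A(\tau_j)-A(\tau_{j-1})]^2\ge0. \tag{A1}
$$

We also consider exactly $l$ independent uniform points in $J$. Let $\mu_S^{(l)}$ be the moments of their ordered labels. By Parseval's identity,
$$
\chi_l(J)=\sum_{S\subset\{1,\dots,l\}}\bigl(\mu^{(l)}_S\bigr)^2\le2^l
$$
is the null second moment of the likelihood ratio of these labels with respect to fair signs. Splitting such a sum by degree is the device of the low-degree method (Kunisky et al., 2019). Our aim is to bound all degrees by the first two.

**Proposition A1.** *There are absolute constants $\theta,\delta,c_0\in(0,1)$ and $C_0$ with the following property. Suppose that $Q_\nu(J')\le\delta$ for every window $J'\subset J$. Then:*

*(i) for either direction of reading $J$, $\ \sum_S\theta^{|S|}\mu_S^2\le2$;*

*(ii) if $l$ is Poisson with mean $c_0\nu|J|$, then $E\chi_l(J)\le C_0$.*

We need three lemmas.

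**Lemma A1.** *(i) Let $0<t\le1$. Replacing $\nu$ by $t\nu$ multiplies $\sum_{|S|=d}\mu_S^2$ by at most $t^d$. In particular, $Q_{t\nu}\le tQ_\nu$. Similarly, if $l\le L$, then $\chi_l(J)\le\sum_S(l/L)^{|S|}(\mu_S^{(L)})^2$.*

*(ii) We have $\sqrt{Q_\nu(J)}\le\nu|J|$. For $J\subset J'$,*
$$
\bigl|\sqrt{Q_\nu(J')}-\sqrt{Q_\nu(J)}\bigr|\le2\nu(\nu+1)\,|J'\setminus J| .
$$

**Proof.** (i) Retain each index independently with probability $t$, and let $\iota(j)$ be the $j$th retained index. The new moments are $E\mu_{\iota(S)}$. By Jensen's inequality, the sum of their squares over $|S|=d$ is at most $\sum_{|S'|=d}\mu_{S'}^2P(S'\text{ is retained})$. This probability is $t^d$. For the second claim, retain a random set of $l$ among $L$ indices.

(ii) If $J$ contains $l(J)$ points, the vector $(\xi_S)_{1\le|S|\le2}$ has Euclidean norm at most $l(J)$. The vectors for $J$ and $J'$ differ in norm by at most $2\,l(J')\,l(J'\setminus J)$. Take expectations. $\square$

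The next lemma combines the argument of Khas'minskii (1959) with a standard estimate from the theory of BMO martingales; cf. Kazamaki (1994).

**Lemma A2.** *Let $W_1,W_2,\dots$ be a finite sequence of bounded variables adapted to $(\mathcal F_i)$, with $\mathcal F_0$ trivial. There is an absolute $\delta_1>0$ such that, if almost surely for every $i\ge0$*
$$
E\Bigl[\Bigl(\sum_{j>i}W_j\Bigr)^2+\sum_{j>i}(W_j^2+W_j^4)\,\Big|\,\mathcal F_i\Bigr]\le\delta_1,
$$
*then $E\prod_i(1+W_i)^2\le2$.*

**Proof.** Let $h_i=E[\sum_{j>i}W_j\mid\mathcal F_i]$ and $z_i=h_i-h_{i-1}$. Then $|h_i|\le\sqrt{\delta_1}\le1$. The $d_i=W_i+z_i$ are martingale differences with $E[\sum_{j>i}d_j^2\mid\mathcal F_i]\le\delta_1$. Put $\zeta_i=(1+W_i)e^{z_i}$, so that $\prod(1+W_i)=e^{h_0}\prod\zeta_i$.

For $|z|\le2$ and all real $w$,
$$
(1+w)^4e^{4z}\le1+4(w+z)+C(w^2+w^4+z^2).
$$
Since $z_i^2\le2d_i^2+2W_i^2$, it follows that $E[\zeta_i^4\mid\mathcal F_{i-1}]\le1+\sigma_i$, where
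$$
\sigma_i=C\,E[W_i^2+W_i^4+d_i^2\mid\mathcal F_{i-1}].
$$
Hence $E\prod\zeta_i^4/(1+\sigma_i)\le1$. Also $E[\sum_{j>i}\sigma_j\mid\mathcal F_i]\le2C\delta_1$. Expanding the product and conditioning successively, starting from the last index, gives $E\prod(1+\sigma_i)\le\sum_{r\ge0}(2C\delta_1)^r$. By the Cauchy–Schwarz inequality,
$$
E\prod(1+W_i)^2\le e^{2\sqrt{\delta_1}}(1-2C\delta_1)^{-1/2},
$$
which is at most 2 for small $\delta_1$. $\square$

We would like to apply Lemma A2 to $a(\tau_j)a(\tau_j')$, where $\tau'$ is an independent copy of $\tau$. However, the squares of these variables need not be small, since $a$ may equal $\pm1$ everywhere. We therefore first average over short blocks.

**Lemma A3.** *Let $r\ge4$. For nonempty $S\subset\{1,\dots,r-1\}$, put $\bar\mu_S=E_x[\prod_{j\in S}a(\tau_j)\mid\tau_r]$. There is a function $\omega=\omega(x,\tau_r)\ge0$ such that*
$$
\bar\mu_S^2\le4r^3\omega\ \text{ if }|S|=1,\qquad|\bar\mu_S|\le4r^3\omega\ \text{ if }|S|\ge2,\qquad E_x\omega\le2r^2\sum_{j\le r}\rho_j(x).
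$$

**Proof.** Let $\ell=\tau_r-x$ and $b(t)=[A(x+t\ell)-A(x)]/\ell$ for $0\le t\le1$. This function is 1-Lipschitz and $b(0)=0$. Set $\omega=b(1)^2+\int_0^1b^2$.

Given $\tau_r$, the $q=r-1$ interior points are uniform order statistics. Let $d=|S|$, and let $t_1<\dots<t_{q-d}$ be the rescaled points whose indices are outside $S$. Put $t_0=0$ and $t_{q-d+1}=1$, and let $d_g$ be the number of indices of $S$ in the $g$th gap. Integrating out the points indexed by $S$ gives
$$
\bar\mu_S=q!\int_{0<t_1<\dots<t_{q-d}<1}\ \prod_g\frac{[b(t_g)-b(t_{g-1})]^{d_g}}{d_g!}\,dt .
$$

Suppose that $d\ge2$. Keep two of the $d$ increments of $b$ and bound the others by the gap lengths. Let $d_g'\le d_g$ be the remaining exponents, and replace $d_g!$ by $d'_g!$. The function $(q-2)!\prod_g(t_g-t_{g-1})^{d'_g}/d'_g!$ is the joint density of $q-d$ of the order statistics of $q-2$ uniform variables. Under it, each $t_g$ either has density at most $q$ or is an endpoint. So every increment of $b$ has second moment at most $4q\omega$, and $|\bar\mu_S|\le4q^3\omega$.

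If $d=1$, then $\bar\mu_S$ is $q$ times the mean of one increment of $b$ between order statistics of $q-1$ uniform variables. Thus $\bar\mu_S^2\le4q^3\omega$.

Finally, $\ell$ has density $\gamma_r$, and
$$
\ell^{-2}\gamma_r(\ell)\le\gamma_{r-2}(\ell),\qquad \ell^{-3}\gamma_r(\ell)\le\gamma_{r-3}(\ell),\qquad \int_t^\infty\gamma_{r-3}=\sum_{j\le r-3}\gamma_j(t).
$$
Therefore $E_x\omega\le\sum_{j\le r-2}E_x[A(\tau_j)-A(x)]^2$. Write each difference as a sum of at most $r$ one-step differences, and use the Cauchy–Schwarz inequality and (A1). $\square$

**Proof of Proposition A1.** On the unit scale, the assumption gives
$$
\sum_{1\le|S|\le2}\mu_S(x)^2\le\delta\qquad\text{for all }x\ge0. \tag{A2}
$$
The same holds for the reflected window. Let $\tau,\tau'$ be independent walks and put $V_j=a(\tau_j)a(\tau'_j)$. If the walks start at $x,x'$, then $E\prod_{j\in S}V_j=\mu_S(x)\mu_S(x')$.

*Step 1: blocks.* Start both walks at 0 and fix a positive multiple $M$ of 4. Declare the indices $0$ and $M$ to be *cuts*. Make each of $4,8,\dots,M-4$ a cut with probability $1-\theta$, independently of everything else. Consecutive cuts delimit blocks. Let $\mathcal F_i$ be generated by the cuts bounding the first $i$ blocks and by the positions of both walks at these cuts. Define
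$$
1+W_i=E\Bigl[\prod_{j\text{ interior to block }i}(1+V_j)\,\Big|\,\mathcal F_i\Bigr],
$$
with $W_i=0$ after the last block. We claim that, for suitable absolute $\theta$ and $\delta$,
$$
E\prod_i(1+W_i)^2\le2. \tag{A3}
$$

In the notation of Lemma A3, $W_i=\sum_{S\ne\emptyset}\bar\mu_S\bar\mu'_S$, where the prime refers to $\tau'$. Write $W_i=U_i+Z_i$, with $U_i$ collecting the terms with $|S|=1$. Since $|\bar\mu_S|\le1$, Lemma A3 shows that for a block of length $r$,
$$
|Z_i|+Z_i^2+U_i^2+W_i^2+W_i^4\le C^r\omega\omega'.
$$

Condition on $\mathcal F_i$. Count indices from the current cut, and let $x,x'$ be the current positions. A given pair of indices $l,l+r$ delimits a block with probability at most $\theta^{r/4-1}$, independently of the walks. Hence, by Lemma A3 and the Markov property,
$$
E\Bigl[\sum_{j>i}\bigl(|Z_j|+Z_j^2+U_j^2+W_j^2+W_j^4\bigr)\Big|\mathcal F_i\Bigr]
\le\sum_{r=4,8,\dots}\theta^{r/4-1}C^r\sum_{j,j'\le r}\ \sum_{l\ge0}\rho_{l+j}(x)\rho_{l+j'}(x').
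$$
By (A2) and the Cauchy–Schwarz inequality, the innermost sum is at most $\delta$. Fix $\theta\le1/4$ so small that $C\theta^{1/4}\le1/2$. The right-hand side is then at most $C'\delta$, with $C'$ absolute.

Using this bound at two successive times gives
$$
E\Bigl[\Bigl(\sum_{j>i}Z_j\Bigr)^2\Big|\mathcal F_i\Bigr]\le C'\delta+2(C'\delta)^2 .
$$
Given all the cuts and the positions at them, the interiors of different blocks are independent. Let $\pi_{jl}$ be the conditional probability that the future indices $j$ and $l$ are interior to different blocks. Then, by (A2),
$$
E\Bigl[\Bigl(\sum_{j>i}U_j\Bigr)^2\Big|\mathcal F_i\Bigr]\le C'\delta+2\sum_{j<l}\pi_{jl}\,\mu_{\{j,l\}}(x)\mu_{\{j,l\}}(x')\le(C'+2)\delta .
$$
For small absolute $\delta$, Lemma A2 now gives (A3).

*Step 2: proof of (i).* Averaging over the cuts gives
$$
E\prod_i(1+W_i)=\sum_{S\subset\{1,\dots,M-1\}}\theta^{|S\cap4\mathbb N|}\mu_S^2\ \ge\sum_{S\subset\{1,\dots,M-1\}}\theta^{|S|}\mu_S^2 .
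$$
Use (A3) and let $M\to\infty$.

*Step 3: proof of (ii).* Suppose first that $T=\nu|J|\ge8$, and put $M=4\lfloor T/8\rfloor$ and $L=2M-1\ge T/3$. By Lemma A1, the assumption also holds at intensity $2M/|J|$. On the corresponding unit scale, the window is $(0,2M]$.

The order statistics of $L$ uniform points in this window have the law of the walk conditioned on $\tau_{2M}=2M$. The first $M$ steps of the conditioned walk have density
$$
\gamma_M(2M-\tau_M)/\gamma_{2M}(2M)\le C
$$
with respect to those of the free walk, by Stirling's formula.

Take two independent conditioned walks. Put cuts at $0,M,2M$, and at the other multiples of 4 as before. Let $\Pi_1$ and $\Pi_2$ be the products of the factors $1+W_i$ over the left and right halves. These are the same functions of the cuts and the positions at them as for free walks. By (A3) and the density bound, $E\Pi_1^2\le C$. Reading from right to left gives $E\Pi_2^2\le C$. All factors $1+V_j$ lie in $[0,2]$, so restoring the factor with $j=M$ at most doubles the expected product. Therefore
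$$
\sum_S\theta^{|S|}\bigl(\mu_S^{(L)}\bigr)^2\le2E\,\Pi_1\Pi_2\le C .
$$

By Lemma A1, $\chi_l(J)\le C$ for $l\le\theta T/3$. If $T<8$, this range contains only $l=0$, and the conclusion is trivial. Since $\chi_l\le2^l$, we obtain in all cases
$$
\chi_l(J)\le C+4^l\,2^{-\theta T/3}.
$$
For $l$ Poisson with mean $c_0T$, we have $E4^l=e^{3c_0T}$. Take $c_0=\theta(\log2)/9$. $\square$

## Appendix B: Proofs

We use the following inequalities (O'Donnell, 2014, Theorems 9.21 and 9.22). If $f$ is a polynomial of degree at most $d$ in independent fair signs, then
$$
\|f\|_p\le(p-1)^{d/2}\|f\|_2\quad(p\ge2),\qquad\|f\|_2\le e^d\|f\|_1. \tag{B1}
$$
We also use the elementary bounds
$$
\|\gamma_l\|_\infty+\|\gamma_l'\|_1\le Cl^{-1/2}\quad(l\ge1),\qquad
\|\gamma_l''\|_1\le Cl^{-1},\quad\|\gamma_l'\|_2^2\le Cl^{-3/2}\quad(l\ge2). \tag{B2}
$$
Here $\gamma_1'$ and $\gamma_2''$ are measures with an atom at zero, and $\|\cdot\|_1$ is their total variation.

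**Proof of Theorem 1(i).** Write $R=R(\nu)$. Starting from 0, extend an interval to the right until it first contains an informative window. Then start a new interval, and continue until 1 is reached. By Lemma A1(ii), $Q_\nu$ is continuous in the endpoints. We thus partition $(0,1]$ into at most $R+1$ intervals, in each of which all subwindows have $Q_\nu\le1$, and hence $Q_{\delta\nu}\le\delta$.

Consider the Poisson model with intensity $\nu_0=c_0\delta\nu$. The label sequences of these intervals are independent. By Proposition A1(ii), the likelihood ratio of each has null second moment at most $C_0$. This second moment is multiplicative over independent experiments and cannot increase under a Markov kernel. So for the concatenated label sequence it is at most $C_0^{R+1}$.

Let $K=\lfloor\nu_0/(8N)\rfloor$. If $N\le\nu/C$ with $C$ large, then $K\ge1$ and $K\ge\nu_0/(16N)$. Distributing the labels at random among $K$ groups yields $K$ independent sequences with intensity $\nu_0/K\ge8N$. The second moment for one such sequence is therefore at most $y=C_0^{(R+1)/K}$.

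The numbers of plus and minus signs in it are independent Poisson variables with mean at least $4N$, under both hypotheses. By Chebyshev's inequality, both are at least $N$ with a probability $\pi\ge1/2$. On this event, keep $m$ plus signs and $n$ minus signs at random. The result is the label vector of the original problem. Hence $1+\pi\chi^2_{m,n}\le y$, and
$$
1+\chi^2_{m,n}\le2y-1\le y^2 .
$$
Taking logarithms proves (i). $\square$

**Proof of Theorem 1(ii).** Write $E_{\mathbb H}$ and $E_{\mathbb A}$ for expectations under the null hypothesis and the alternative.

*One window.* In each of $R=R(\nu)$ disjoint informative windows, choose a shortest subwindow with $Q_\nu\ge\delta$. Call these $J_1,\dots,J_R$, from left to right. By continuity, $Q_\nu(J_i)=\delta$, and Proposition A1 applies to $J_i$. Read $J_i$ in a direction attaining this value, and put
$$
T_i=\sum_{1\le|S|\le2}\mu_S\xi_S .
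$$
Then $E_{\mathbb H}T_i=0$, $E_{\mathbb H}T_i^2\le\delta$ and $E_{\mathbb A}T_i=\delta$.

To bound $E_{\mathbb A}T_i^2$, restrict the sum to indices at most $M$, and replace the trailing zeros by independent fair signs. The replacement preserves all the moments $\mu_S$ and, by Jensen's inequality, cannot decrease the second moment of the sum. Call the resulting polynomial $f$. Its square has degree at most four. By the Cauchy–Schwarz inequality, Parseval's identity, (B1) and Proposition A1(i),
$$
E_{\mathbb A}f^2\le\|f^2\|_2\Bigl(\sum_{|S|\le4}\mu_S^2\Bigr)^{1/2}\le9\sqrt2\,\theta^{-2}\delta .
$$
Fatou's lemma gives the same bound for $E_{\mathbb A}T_i^2$.

Truncating $T_i$ at $\pm B$ changes it by at most $T_i^2/B$. For a large absolute $B$, the means of the truncated statistic under the two hypotheses thus differ by at least $\delta/2$. Subtract its null conditional mean given the number of points in $J_i$. That number has the same law under both hypotheses. We obtain a function $\phi_i$ of a finite label sequence such that:

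- $|\phi_i|\le2B$;
- $\phi_i$ has mean zero for any fixed number of fair signs;
- $E_{\mathbb A}\phi_i\ge\delta/2$ when $\phi_i$ is applied to the labels in $J_i$.

*The test.* Let $K=\lfloor k/(2\nu)\rfloor$. Draw $K$ independent Poisson$(\nu)$ group sizes, with total $L$. If $L>k$, accept the null hypothesis; this has probability at most $e^{-k/6}$. Otherwise, fill each place in each group by tossing a fair coin and taking a random unused observation from the sample it indicates. On $\{L\le k\}$, the groups coincide with $K$ independent copies of the Poisson model.

Order the $L$ selected observations. For integers $0\le l_1\le\dots\le l_{2R}\le L$, apply $\phi_i$ separately to the labels of each group that occupy positions in $(l_{2i-1},l_{2i}]$. Add the resulting $KR$ numbers. Reject if the sum is at least $KR\delta/4$ for some choice of these integers. This is a randomised rank test.

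Under the null hypothesis, given the group sizes and the order of the group memberships, the labels are independent fair signs. There are at most $\binom{k+2R}{2R}\le(ek/R)^{2R}$ choices of the integers. By Hoeffding's inequality, the size is at most
$$
\exp\{2R\log(ek/R)-cKR\}.
$$

Under the alternative, one choice selects exactly the points of $J_1,\dots,J_R$. In the $K$ Poisson copies, the corresponding $KR$ summands are independent, with means at least $\delta/2$. The probability of a type II error is therefore at most $e^{-cKR}+e^{-k/6}$.

Finally, $\log(ek/R)=\log(k/\nu)+\log(e\nu/R)$ and $R\le\nu$. If $k/\nu\ge C\log(e\nu/R)$ with $C$ large, both error bounds are at most $\exp\{-kR/(C\nu)\}$. $\square$

**Proof of Corollary 1.** Let $C$ be the constant of Theorem 1. If $\nu<\nu_\alpha$, then $R(\nu)+1\le2\log(1/\alpha)$. For $N\le\nu/(8C)$, part (i) and (1) give $\beta^2\le\alpha^{3/4}<1/4$. This proves the lower bound. It also shows that $\nu_\alpha<\infty$, since consistent rank tests exist. For the upper bound, apply part (ii) with $\nu=2\nu_\alpha$, for which $R(\nu)\ge\log(1/\alpha)$. $\square$

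**Proof of Proposition 1.** For distinct positive integers $i_1,\dots,i_N$, let $\bar\varphi(i_1,\dots,i_N)$ be the average of $\varphi$ over $\prod_l(i_l,i_l+1]$. Fix $\eta>0$. Colour each $N$-element set of integers by the $N!$ values of $\bar\varphi$ on its orderings, rounded down to multiples of $\eta$. By Ramsey's theorem, there is an infinite set all of whose $N$-element subsets have the same colour. On this set, $\bar\varphi$ is within $\eta$ of a function $\varphi_\eta$ of the relative order alone.

Divide $(0,1]$ into $L$ equal cells. Map them, increasingly and affinely, onto $L$ of the unit intervals indexed by this set. The images of the densities $1\pm a$ form a pair with contrast function $a$.

Replacing $a$ by its cell averages $a_L$ changes the power of any test by at most $N\|a-a_L\|_1$, which tends to zero as $L\to\infty$. After this replacement, the observations are uniform within their cells. They lie in distinct cells except with probability at most $N^2/L$. Hence the power of $\varphi$ against the constructed pair is within $\eta+o(1)$ of the power of $\varphi_\eta$ against $a$. The same argument with $a=0$ shows that $\varphi_\eta$ has size at most $\alpha+\eta$.

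Average $\varphi_\eta$ over permutations within the two samples and multiply it by $\alpha/(\alpha+\eta)$. This gives a level $\alpha$ rank test. Let $\eta\to0$. $\square$

**Proof of Proposition 2.** Jensen's inequality gives $Q_\nu(J)\le\Lambda+\Lambda^2/2$, where $\Lambda=\nu\int_Ja^2$. Hence $\nu_\alpha\ge c\|a\|_2^{-2}$ for every $a$.

(i) Here $\|F-G\|_\infty=\eta$, so the Kolmogorov–Smirnov test gives $k_\alpha\le C\eta^{-2}$. Combine this with $c\eta^{-2}\le\nu_\alpha\le Ck_\alpha$.

(ii) A window of length $3/\nu$ on which $a=1$ is informative, since $(1-e^{-3})^2+(1-4e^{-3})^2>1$. Thus $\nu_\alpha\asymp\eta^{-1}$, and (4) gives the upper bound on $k_\alpha$.

For the lower bound, take $l=8N$ uniform points in $(0,1]$. As in the proof of Theorem 1(i), $\chi^2_{m,n}\le2(\chi_l-1)$, where $\chi_l=\chi_l((0,1])$. Let $I$ be the set of ranks of the points in $(\frac12-\eta,\frac12+\eta]$, and let $I'$ be an independent copy. Then
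$$
\chi_l\le E\,2^{|I\cap I'|}\le1+\bigl\{E4^{|I|}\;P(I\cap I'\neq\emptyset)\bigr\}^{1/2}.
$$
We have $E4^{|I|}\le e^{6\eta l}$. Every order statistic has density at most $C\sqrt l$ on $[\frac14,\frac34]$, so
$$
P(I\cap I'\ne\emptyset)\le\sum_jP(j\in I)^2\le C\eta^2l^{3/2}.
$$
Thus $\chi_l\to1$ uniformly for $l\le\eta^{-1}\log(1/\eta)/24$. Apply (1). $\square$

**Proof of Proposition 3.** Take any window and either direction, on the unit scale. Then $|A|\le B:=\nu\|F-G\|_\infty$. Put $g_l(x)=\mu_{\{l\}}(x)$. Integration by parts and (B2) give $|g_l|\le CBl^{-1/2}$, and $|g_l'|\le CB/l$ for $l\ge2$. Hence, for $l\ge2$,
$$
|\mu_{\{j,j+l\}}|=\Bigl|\int_0^\infty A\,(\gamma_jg_l)'\Bigr|\le CB^2\bigl((jl)^{-1/2}+l^{-1}\bigr).
$$
By (A1), $\mu_{\{j,j+1\}}\le2B^2$.

The terms of (2) whose largest index exceeds $2\nu$ contribute at most $\sum_{l>2\nu}lP(\tau_l\le\nu)^2$. This is below $1/2$ once $\nu$ exceeds an absolute constant. For such $\nu$,
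$$
Q_\nu(J)\le\tfrac12+C\,(B^2\log\nu+\nu B^4).
$$
For $\nu=c\|F-G\|_\infty^{-4/5}$ with $c$ small, the right-hand side is below one. Then $R(\nu)=0$, and (4) applies. If this $\nu$ is below the absolute constant, the claim follows from $k_\alpha\ge1$. $\square$

**Proof of Theorem 2, upper bound.** Write $\kappa=\kappa(s)$, fix $\eta>0$ and put $\nu=\varepsilon^{-\kappa-\eta}$. By Theorem 1(ii), it suffices to show that $Q:=Q_\nu((0,1])\ge1$ for small $\varepsilon$, uniformly over $\mathcal A(s,\varepsilon)$. Call a quantity *negligible* if it tends to zero faster than every power of $\nu$.

Work on the unit scale, with walks started at 0. After a reflection, we may assume that $\int_0^{\nu/2}a^2\ge\nu\varepsilon^2/2$. Put
$$
\mathcal E=\{x\le\nu/2:|a(x)|\ge\varepsilon/2\},\qquad w=\min\{\nu(\varepsilon/4)^{1/s},\sqrt\nu\}.
$$
Then $\int_{\mathcal E}a^2\ge3\nu\varepsilon^2/8$, and $a$ varies by at most $\varepsilon/4$ over a distance $w$ within $(0,\nu]$. In particular,
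$$
a(y)/a(x)\ge1/2\qquad\text{if }x\in\mathcal E,\ y\in(0,\nu],\ |x-y|\le w. \tag{B3}
$$

*The case $s<1/4$.* Let $h=\min(w,1)$. Integrate
$$
[A(x+h)-A(x)]^2\le2[A(x+t)-A(x)]^2+2[A(x+t)-A(x+h)]^2
$$
against $e^{-(t-h)}dt$ on $t>h$. By (A1), the left-hand side is at most $4e\rho_1(x)+4\rho_1(x+h)$. Together with (B3), this gives
$$
\sum_{j\ge2}\rho_j(0)=\int_0^\infty\rho_1(x)\,dx\ge ch^2\nu\varepsilon^2 .
$$
The terms with $j>2\nu$ have a negligible sum. By the Cauchy–Schwarz inequality,
$$
Q\ge c\nu h^4\varepsilon^4\ge c\min\{\nu^5\varepsilon^{4+4/s},\,\nu\varepsilon^4\}\to\infty .
$$

*The case $s\ge1/4$.* Now $\kappa\ge1/s$, so $w$ exceeds a positive power of $\nu$. Let $\Omega$ be the event that
$$
|\tau_l-\tau_j-(l-j)|\le\sqrt{l-j}\,\log^2\nu\qquad\text{for all }0\le j<l\le\nu .
$$
By Bernstein's inequality, its complement has negligible probability. For $j,l\le3\nu/4$, put
$$
M_{jl}=E\,a(\tau_j)a(\tau_l),\qquad e_j=E[a(\tau_j)^2;\ \tau_j\in\mathcal E,\ \Omega].
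$$
Then $\sum_je_j\ge\nu\varepsilon^2/4$. On $\Omega$ we have $a(\tau_j)^2\le2a(\tau_j)a(\tau_{j+1})+\varepsilon^2/16$, so $M_{jj}\le2\rho_j(0)+\varepsilon^2$. In the Frobenius norm, therefore,
$$
\|M\|^2\le10\,Q+2\nu\varepsilon^4. \tag{B4}
$$
We bound $\|M\|$ from below in two ways. Each time we split the indices into at most $2\nu/L$ blocks $\mathcal B$ of at most $L$ consecutive indices, and write $M_{\mathcal B}$ for the corresponding submatrix.

First take $L=\lfloor w/2\rfloor$. On $\Omega$, the points of a block lie within $w$ of each other. By (B3),
$$
\|M_{\mathcal B}\|\ge|\mathcal B|^{-1}E\Bigl(\sum_{j\in\mathcal B}a(\tau_j)\Bigr)^2\ge\frac14\sum_{j\in\mathcal B}e_j .
$$
Summing the squares over the blocks and using the Cauchy–Schwarz inequality gives $\|M\|^2\ge c\nu w\varepsilon^4$.

Next take $L=\lfloor w^2/(16\log^4\nu)\rfloor$. For a given block, split $\Omega$ into classes according to which interval of a grid of mesh $w/2$ contains the first point of the block. There are $g\le C\sqrt\nu\,w^{-1}\log^2\nu$ classes. Two walks in the same class stay within $w$ of each other throughout the block.

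Let $\mathbf y=(a(\tau_j))_{j\in\mathcal B}$ and let $\mathbf y'$ be an independent copy. Let $p_i$ be the probability of class $i$, and let $\mathbf y_i$ be the conditional mean of $\mathbf y$ on it. By Jensen's inequality, the Cauchy–Schwarz inequality and (B3),
$$
\|M_{\mathcal B}\|^2=E\langle\mathbf y,\mathbf y'\rangle^2\ge\sum_ip_i^2\|\mathbf y_i\|^4\ge\frac1g\Bigl(\sum_ip_i\|\mathbf y_i\|^2\Bigr)^2\ge\frac1{16g}\Bigl(\sum_{j\in\mathcal B}e_j\Bigr)^2 .
$$
Summing over the blocks gives $\|M\|^2\ge c\sqrt\nu\,w^3\varepsilon^4/\log^6\nu$.

Since $w\to\infty$, these two bounds and (B4) yield
$$
Q\ge c\,\varepsilon^4\max\{\nu w,\ \sqrt\nu\,w^3/\log^6\nu\}.
$$
If $w=\sqrt\nu$, this tends to infinity because $\kappa\ge2$. Otherwise the two terms are of order $\nu^2\varepsilon^{4+1/s}$ and $\nu^{7/2}\varepsilon^{4+3/s}/\log^6\nu$. One of them tends to infinity, because for $s\ge1/4$
$$
\kappa=\min\Bigl\{\frac{4s+1}{2s},\ \frac{8s+6}{7s}\Bigr\}. \tag{B5}
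$$
This proves the upper bound. $\square$

**Proof of Theorem 2, lower bound.** Fix a Lipschitz function $\psi$ on $\mathbb R$, supported on $[0,1]$, with $\int\psi=0$ and $\int\psi^2=1$. For signs $\sigma_i$, put
$$
a(x)=\varepsilon\sum_{i=0}^{D-1}\sigma_i\,\psi(Dx-i),\qquad D=\lfloor c\,\varepsilon^{-1/s}\rfloor .
$$
For small $c$, all these functions belong to $\mathcal A(s,\varepsilon)$, and $\|F-G\|_\infty\asymp\varepsilon^{1+1/s}$. Proposition 3 therefore settles the case $s\le1/4$.

Let $s>1/4$ and $\nu=\varepsilon^{-\kappa+\eta}$, where $0<\eta<\kappa-1/s$. Then $w:=\nu/D\ge1$ for small $\varepsilon$. We shall find signs for which $R(\nu)=0$. By (4), this suffices.

Choose the signs independently and uniformly. Fix a window and a direction, and pass to the unit scale. Let $\psi_i$ be the $i$th translate of $\psi$, restricted to the window and numbered in the direction of reading. It is supported on a cell $I_i$ of length at most $w$. We claim that, for every starting point $x$ in the window,
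$$
\sum_i\sum_{l\ge1}\bigl(E_x\psi_i(\tau_l)\bigr)^2\le Cw^2. \tag{B6}
$$
At most two cells are cut by $x$ or by the right end of the window. Each contributes at most $C\sum_lP_x(\tau_l\in I_i)\le Cw$. For the other cells, each $l\le w^2$ contributes at most $C$ in total. For $l>w^2$, the relation $\int\psi_i=0$ gives
$$
\bigl(E_x\psi_i(\tau_l)\bigr)^2\le Cw^3\int_{I_i}\gamma_l'(y-x)^2\,dy .
$$
By (B2), these terms sum to at most $Cw^3\sum_{l>w^2}l^{-3/2}\le Cw^2$. This proves (B6).

It follows that the linear part of (2) has mean at most $C\varepsilon^2w^2$ over the signs. For the quadratic part,
$$
\mu_{\{j,j+l\}}=\varepsilon^2\sum_iE\,\psi_i(\tau_j)\psi_i(\tau_{j+l})+\varepsilon^2\sum_{i<i'}\sigma_i\sigma_{i'}\,E\,\psi_i(\tau_j)\psi_{i'}(\tau_{j+l}).
$$
The first term has absolute value at most $C\varepsilon^2P(\tau_j\le\nu)P(\tau_l\le w)$. Its squares sum over $j,l$ to at most $C\varepsilon^4\nu w$.

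In the second term, the products $\sigma_i\sigma_{i'}$ are orthonormal. Condition on $\tau_j$, apply Minkowski's inequality in the indices $(i',l)$, and use (B6) and (B2). The expected sum of squares is at most
$$
C\varepsilon^4w^2\sum_{j,i}P(\tau_j\in I_i)^2\le C\varepsilon^4w^3\sum_jj^{-1/2}P(\tau_j\le\nu)\le C\varepsilon^4w^3\sqrt\nu .
$$
Now $w\asymp\nu\varepsilon^{1/s}$ and $\kappa\le1+1/s$. Together with (B5), this gives
$$
E_\sigma Q^\pm_\nu(J)\le C\bigl(\varepsilon^2w^2+\varepsilon^4\nu w+\varepsilon^4\sqrt\nu\,w^3\bigr)\le C\varepsilon^{2\eta}.
$$

Each $Q_\nu^\pm(J)$ is a nonnegative polynomial of degree at most four in the signs. By (B1) and Markov's inequality, $P_\sigma(Q_\nu^\pm(J)>1/4)\le C_p\varepsilon^{2\eta p}$ for every $p\ge2$. There are $O(\nu^6)$ windows with endpoints on the grid of mesh $1/\lceil\nu^3\rceil$. For large $p$ and small $\varepsilon$, a union bound gives signs for which $Q_\nu\le1/4$ on all of them. By Lemma A1(ii), $Q_\nu<1$ on every window, so $R(\nu)=0$. $\square$
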